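# A short proof of the Karwan–Rardin theorem on surrogate duality in integer programming

Claude

*Autonomous unpublished manuscript*

Karwan and Rardin proved that if an integer program is posed over a finite set $S$, and its surrogate dual bound equals its linear programming bound for every cost vector, then every extreme point of the linear programming relaxation lies in $S$. Their proof builds a chain of $n$ successively chosen perturbations of a cost vector. This paper proves the same theorem from one explicit identity and the fact that a nonzero polynomial has finitely many roots. An example shows that the theorem fails for bounded mixed-integer sets. Their test for a gap between the lagrangian and surrogate duals is also proved directly, for any compact $S$ and any optimal lagrange multiplier.

*Key words:* Integer Programming, Surrogate Duality, Lagrangian Duality, Integrality Property, Extreme Points.

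## 1. Introduction

Consider the problem

$$(P)\qquad \text{minimize}\quad cx,\qquad \text{subject to}\quad Ax\le b,\quad x\in S,$$

where $S$ consists of those points of the polyhedron

$$\bar S=\{x\in\mathbb R^n\colon x\ge 0,\ Gx\le h\}$$

which meet some discrete restrictions. As in Karwan and Rardin [9], $S$ is taken to be bounded and $(P)$ feasible. The data need not be rational, the points of $S$ need not be integral, and $\bar S$ need not be bounded.

Multipliers $v\ge0$ and $u\ge0$ give the surrogate and lagrangian relaxations

$$(P^v)\qquad \text{minimize}\quad cx,\qquad\text{subject to}\quad v(Ax-b)\le0,\quad x\in S,$$

$$(P_u)\qquad \text{minimize}\quad cx+u(Ax-b),\qquad\text{subject to}\quad x\in S.$$

Write $\nu(\cdot)$ for the optimal value of a problem and $\Omega(\cdot)$ for its set of optimal solutions. The two duals are

$$(D_S)\qquad \sup_{v\ge0}\ \nu(P^v),\qquad\qquad (D_L)\qquad \sup_{u\ge0}\ \nu(P_u).$$

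When $S$ is replaced by another set $T$, we write $P(T)$ and $P^v(T)$. In particular, $P(\bar S)$ is the linear programming relaxation.

Greenberg and Pierskalla [7] showed that $\nu(D_L)\le\nu(D_S)\le\nu(P)$, and Glover [6] developed the surrogate theory further. Geoffrion [5] identified a common situation, the integrality property, in which $\nu(D_L)$ is no better than $\nu(P(\bar S))$. The central theorem of Karwan and Rardin [9, Theorem 2.3] shows how much rarer this weakness is for the surrogate dual. For finite $S$, the equality $\nu(D_S)=\nu(P(\bar S))$ can hold for all $c$ only if all extreme points of the relaxation belong to $S$. Later work on surrogate duality is reviewed by Müller et al. [10]. We know of no later published proof of this theorem.

The argument in [9] starts from a cost for which a given extreme point is the unique optimum. It perturbs the $n$ cost coordinates in turn, each by an amount small enough to preserve the work of the earlier steps. A related perturbation proves the theorem of Hoffman [8] and Edmonds and Giles [4] that a rational polyhedron is integral if every integral objective with a finite optimum has an integral optimal value. That theorem yields integrality, however, and not membership in an arbitrary finite set. One can also shorten the argument of [9] by standard genericity reasoning. The normal cone at an extreme point has nonempty interior, and a finite union of hyperplanes does not.

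The proof given here needs neither the perturbations nor these two geometric facts. From [9] it retains the observation that $\nu(D_S)$ is the cost of some point of $S$. It then weights the constraints active at the extreme point by $t,t^2,t^3,\dots$, so that the slacks of those constraints become the coefficients of a polynomial. The use of powers of one parameter is classical. It appears in the treatments of degeneracy by Charnes [1] and by Dantzig, Orden and Wolfe [2], and in a familiar proof that a real vector space is not a finite union of proper subspaces. The simplification comes from applying this device directly to the active constraints.

Section 2 proves the theorem and its corollary on the surrogate integrality property, and shows that both fail for mixed-integer sets. Section 3 treats gaps between the two duals. No result of [9] is used in any proof.

## 2. The surrogate integrality property

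Let $Q=\{x\in\bar S\colon Ax\le b\}$ be the feasible region of $P(\bar S)$.

**Theorem 2.1** (Karwan and Rardin [9, Theorem 2.3]). *Let $S$ be finite, and suppose that $\nu(D_S)=\nu(P(\bar S))$ for every cost vector $c$. Then each extreme point of $Q$ belongs to $S$.*

**Proof.** Let $z$ be an extreme point of $Q$, and write the constraints of $Q$ active at $z$ as $a_ix\ge\beta_i$, $i=1,\dots,r$. For $t>0$ take the cost $c(t)=\sum_i t^ia_i$, so that

$$c(t)x-c(t)z=\sum_{i=1}^r t^i\,(a_ix-\beta_i). \tag{1}$$

The right side is nonnegative on $Q$, so $\nu(P(\bar S))=c(t)z$. Every $\nu(P^v)$, and hence $\nu(D_S)$, is one of the finitely many numbers $c(t)x$ with $x\in S$. By hypothesis, then, for each $t>0$ some $x\in S$ makes (1) vanish.

Since $S$ is finite, a single $x\in S$ does so for infinitely many $t$. For this $x$ the polynomial (1) is zero, that is, $a_ix=\beta_i$ for all $i$. Thus $z\pm\epsilon(x-z)\in Q$ for small $\epsilon>0$, and since $z$ is extreme, $x=z$. ∎

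The explicit form of the costs has two consequences.

(a) A finite list of costs suffices. The proof is unchanged if we keep only $n$ linearly independent active constraints, since $z$ is the only point satisfying them all with equality. For $x\ne z$ the polynomial (1) then has at most $n-1$ positive roots. So $z\in S$ as soon as the two bounds agree at $c(t)$ for $t=1,2,\dots,(n-1)|S|+1$. These costs are integral when $A$ and $G$ are.

(b) If $A$, $b$, $G$, $h$ and the points of $S$ are rational, one cost per extreme point suffices. For $x\in S\setminus\{z\}$, (1) is a nonzero polynomial with rational coefficients, so any transcendental $t>0$ will serve.

We next recover the application made in [9].

**Definition.** For a given cost $c$, the *surrogate integrality property* holds if $\nu(P^v(S))=\nu(P^v(\bar S))$ for every $v\ge0$.

In [9] this property is linked to the theorem through linear programming duality. That step is not needed here, because (1) already displays the required multiplier.

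**Corollary 2.2** ([9, Corollary 2.4]). *Let $S$ be finite, and suppose that the surrogate integrality property holds for every $c$. Then $\nu(P)=\nu(P(\bar S))$ for every $c$.*

**Proof.** Take an extreme point $z$ and a cost $c(t)$ as above. Define $v$ by giving weight $t^i$ to a row of $Ax\le b$ if that row is the $i$th active constraint, and weight zero if it is inactive. The right side of (1) is then $-v(Ax-b)$ plus terms which are nonnegative on $\bar S$. Hence $z$ solves $P^v(\bar S)$, and the integrality property supplies an $x\in S$ which makes (1) vanish. This holds for each $t>0$, so the second paragraph of the preceding proof gives $z\in S$.

Now let $c$ be arbitrary. Taking $v=0$ shows that

$$\nu(P(\bar S))\ge\nu(P^0(\bar S))=\nu(P^0(S))>-\infty .$$

Since $Q$ is nonempty and lies in the nonnegative orthant, $P(\bar S)$ has an optimal extreme point. That point is in $S$, so it also solves $(P)$. ∎

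The corollary is printed in [9] without the finiteness assumption, although it is derived there from the theorem and the discussion following it assumes $S$ finite. The assumption cannot be omitted from either result.

**Example.** Let $S=\{0,1\}\times[0,2]$ and $\bar S=[0,1]\times[0,2]$, and let $Ax\le b$ be

$$-x_1+x_2\le1,\qquad x_1+x_2\le2.$$

A nonzero multiplier can be scaled to $v=(\lambda,1-\lambda)$ with $0\le\lambda\le1$. Its surrogate constraint is

$$x_2\le 2-\lambda+(2\lambda-1)x_1.$$

The feasible region of $P^v(\bar S)$ is therefore the quadrilateral with vertices $(0,0)$, $(1,0)$, $(1,1+\lambda)$ and $(0,2-\lambda)$, all of which are in $S$. For $v=0$ the region is $\bar S$, whose vertices are also in $S$. Thus the surrogate integrality property holds for every $c$.

The multiplier $v$ obtained from an optimal dual solution of $P(\bar S)$ satisfies $\nu(P^v(\bar S))=\nu(P(\bar S))$. It follows that $\nu(D_S)=\nu(P(\bar S))$ for every $c$. Nevertheless, the extreme point $(\tfrac12,\tfrac32)$ of $Q$ is not in $S$. For $c=(0,-1)$ we have $\nu(P(\bar S))=-\tfrac32$, while $\nu(P)=-1$.

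## 3. Gaps between the two duals

Karwan and Rardin also ask when $\nu(D_S)>\nu(D_L)$ for one fixed cost. Their answer is given in terms of the complementary solutions

$$\Gamma=\{x\in\Omega(P_u)\colon u(Ax-b)=0\}$$

for an optimal lagrange multiplier $u$. The proof below keeps their idea of combining $u$ with a multiplier which cuts off $\Gamma$. It dispenses with their preliminary lemma, and it shows that here, unlike in Section 2, compactness can replace finiteness.

**Theorem 3.1.** *Let $S$ be compact and $u\in\Omega(D_L)$. Then $\nu(D_S)\ge\nu(D_L)$, with strict inequality if and only if some $d\ge0$ satisfies $d(Ax-b)>0$ for all $x\in\Gamma$.*

**Proof.** Put $L=\nu(D_L)$ and $T=\{x\in S\colon cx\le L\}$. Since $\nu(P_u)=L$,

$$u(Ax-b)\ge L-cx\qquad\text{for all }x\in S.$$

This gives $\nu(P^u)\ge L$. It also shows that $u(Ax-b)$ is nonnegative on $T$, and that its set of zeros in $T$ is $\Gamma$.

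Each $(P^v)$ attains its minimum. Hence $\nu(D_S)>L$ exactly when some $v\ge0$ has $v(Ax-b)>0$ throughout $T$. Given such a $v$, take $d=v$.

Conversely, given $d$, the set $K=\{x\in T\colon d(Ax-b)\le0\}$ is compact and misses $\Gamma$. So $u(Ax-b)$ has a positive lower bound on $K$, and $(d+Mu)(Ax-b)>0$ on $K$ for large $M$. On $T\setminus K$ this inequality holds for every $M\ge0$. Take $v=d+Mu$. ∎

When $\Gamma$ is empty the condition holds vacuously, so the two duals can agree only if a complementary solution exists. This is the conclusion of [9, Theorem 3.2]. Also, since $\Gamma$ is compact, $d$ exists exactly when the system

$$d(Ax-b)\ge\alpha\quad\text{for all }x\in\Gamma,\qquad d\ge0,$$

has a solution with $\alpha>0$. This is the test of [9, Theorem 3.3], where its sufficiency for a gap is proved for finite $S$.

Finally, Theorem 2.1 determines when the two duals agree for all costs. Let $[S]$ be the convex hull of $S$. We use Geoffrion's theorem [5] that $\nu(D_L)=\nu(P([S]))$ whenever $S$ is finite and $(P)$ is feasible. Dey, Meunier and Morán [3] discuss what can happen to that theorem without finiteness.

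**Corollary 3.2.** *Let $S$ be finite. Then $\nu(D_L)=\nu(D_S)$ for every $c$ if and only if $\nu(D_L)=\nu(P)$ for every $c$.*

**Proof.** The "if" part follows from $\nu(D_L)\le\nu(D_S)\le\nu(P)$. For the converse, choose $Gx\le h$ to describe the polytope $[S]$, which changes neither $S$ nor the duals. Geoffrion's theorem then gives $\nu(D_S)=\nu(D_L)=\nu(P(\bar S))$ for every $c$. By Theorem 2.1, the polytope $Q$ has all its extreme points in $S$. Hence $\nu(P)=\nu(P(\bar S))=\nu(D_L)$. ∎
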